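\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{claim}[theorem]{Claim}
\newcommand\cG{\mathcal G}
\newcommand\cH{\mathcal H}
\newcommand\cL{\mathcal L}
\newcommand\cQ{\mathcal Q}
\newcommand\cE{\mathcal E}
\newcommand\E{\mathbf E}
\newcommand\eps{\varepsilon}
\newcommand\Link{\mathsf{Link}}
\newcommand\bs{{\boldsymbol\sigma}}
\newcommand\bt{{\boldsymbol\tau}}

\begin{document}
\title{Hypergraph recoloring beyond rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Above the rigidity threshold, a typical $q$-coloring of a sparse random $k$-uniform hypergraph cannot be changed much by recoloring a few vertices at a time.
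We ask what happens if the number of \emph{colors} is bounded instead: an $r$-move redistributes the vertices of $r$ color classes among these classes.
Let $k\ge3$, let $q$ be a large constant, and let there be $d(q^{k-1}-1)$ edges per vertex, where $(1/k+\eps)\ln q\le d\le\ln q-q^{-3/2}$.
We prove that the least $r$ for which $r$-moves connect almost all colorings is $(1+o_q(1))e^d$.
If moreover $d\ge(1/(k-1)+\eps)\ln q$, then it is exactly $\lceil e^d\rceil$, unless $e^d$ is within $5/d$ of an integer.
\end{abstract}

\section{Introduction}

In many random constraint satisfaction problems the set of solutions falls apart into clusters long before it becomes empty~\cite{AC,KMRSZ}.
The separation of the clusters is usually measured by the number of variables that must change at once in order to leave one.
If the variables have a large domain, there is a second measure: the number of \emph{values} that must take part in such a step.
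This paper studies that number for hypergraph coloring.

A $q$-coloring of a hypergraph $G$ on $[n]=\{1,\dots,n\}$ is a map $\sigma:[n]\to[q]$ under which no edge is monochromatic.
Two maps $\sigma,\tau$ \emph{differ in color $i$} if $\sigma^{-1}(i)\ne\tau^{-1}(i)$.
An \emph{$r$-move} is a step between two colorings that differ in at most $r$ colors.
Let $\Gamma_r(G)$ be the graph on the $q$-colorings of $G$ whose edges are the $r$-moves.
Recoloring one vertex is a $2$-move, and so is a Kempe change in a graph, whereas $\Gamma_q(G)$ is complete.

Let $\cG=\cG(n,k,m)$ be the uniformly random $k$-uniform hypergraph on $[n]$ with $m=\lfloor cn\rfloor$ edges, and put
\[
d=\frac{c}{q^{k-1}-1}.
\]
Ayre, Coja-Oghlan and Greenhill~\cite{ACG} located the $q$-colorability threshold at $c=(q^{k-1}-1/2)\ln q$, up to an additive $\ln2+o_q(1)$.
Much of their proof deals with ``$s$-stable'' pairs of colorings, which have $s$ classes nearly in common.
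Close to the threshold such pairs are negligible for $0<s<q$.
At lower densities they are plentiful, and the pairs that share $s$ classes exactly are the edges of $\Gamma_{q-s}(\cG)$.
Can these pairs be chained together so as to join the clusters up again?

Let $r_*=r_*(q,k,c)$ be the least $r$ such that w.h.p.\ one component of $\Gamma_r(\cG)$ contains a $1-o(1)$ fraction of all $q$-colorings.
We consider the range
\begin{equation}\label{range}
(1/k+\eps)\ln q\le d\le\ln q-q^{-3/2},
\end{equation}
which extends from just above the rigidity threshold~\cite{AG} to just below the colorability threshold.

\begin{theorem}\label{main}
For each $k\ge3$ and $0<\eps<1/2$ there is $q_0$ such that the following holds for all $q>q_0$, all $2\le r<q$ and all $d$ satisfying~\eqref{range}.
Let $\bs,\bt$ be independent uniformly random $q$-colorings of $\cG$.
\begin{enumerate}
\item[(i)] If $r\ge e^d+5/d$, then w.h.p.\ $\bs$ and $\bt$ have distance at most $3(q-r)^3$ in $\Gamma_r(\cG)$.
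\item[(ii)] If $r\le e^d-e^{-d/2}-q^{1+\eps}e^{-(k-1)d}$, then w.h.p.\ the component of $\bs$ in $\Gamma_r(\cG)$ contains only an $\exp(-\Omega(n))$ fraction of all colorings.
Moreover, w.h.p.\ there is a set of at least $(1-q^{-\eps})n$ vertices on which every member of this component agrees with $\bs$ up to a permutation of the colors.
\item[(iii)] If $d\le(1/(k-1)-\eps)\ln q$ and $r\ge e^d-qe^{-(k-1)d}$, then w.h.p.\ $\bs$ and $\bt$ have distance at most $q^5$ in $\Gamma_r(\cG)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under the assumptions of Theorem~\ref{main} we have $r_*=(1+o_q(1))e^d$. Furthermore:
\begin{enumerate}
\item[(a)] if $d\ge(1/(k-1)+\eps)\ln q$, then $\lceil e^d-5/d\rceil\le r_*\le\lceil e^d+5/d\rceil$;
\item[(b)] if $d\le(1/(k-1)-\eps)\ln q$, then $r_*=e^d-q^{1+o_q(1)}e^{-(k-1)d}$.
\end{enumerate}
\end{corollary}

Thus the rigid phase contains a cascade of further phase transitions.
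There is one for each integer $r$ with $q^{1/(k-1)+\eps}\le r<q$, and it occurs at $d=\ln r+O_q(1/(r\ln r))$.
For most densities in~(a) a single color decides the matter: $(r_*-1)$-moves leave a typical coloring essentially unchanged, while a bounded number of $r_*$-moves take it to almost any other coloring.
Part~(b) shows that the constant $1/(k-1)$ in~(a) cannot be lowered.

The paths in~(i) are built by a recursion of depth $O_q(\ln q)$, each level of which plants three auxiliary colorings.
This alone misses $r_*$ by one color.
To save that color we pass through colorings with an atypically large class.
Part~(ii) follows by showing that any $r$ classes of a suitable core span a uniquely $r$-colorable hypergraph.
Section~\ref{outline} gives a detailed outline.

\paragraph{Notation.}
The parameters $k,\eps,q,r,d$ are fixed as $n\to\infty$, and $O(\cdot)$, $o(\cdot)$, $\Omega(\cdot)$, $\Theta(\cdot)$ and ``w.h.p.'' refer to this limit.
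A subscript $q$ refers to the limit of large $q$, with constants that may depend on $k$ and $\eps$.
We assume throughout that $q$ is large, and write $t=n/q$.

A map from a subset of $[n]$ to a set of colors is \emph{balanced} if each of these colors is used $t+o(n)$ times.
A statement about all balanced maps is a statement about all such sequences of maps.
It therefore holds uniformly within any given $o(n)$ tolerance.

We write $H$ for entropy, $h(z)=H(z,1-z)$, and $D(\mu\|\pi)=\mu\ln\frac\mu\pi+(1-\mu)\ln\frac{1-\mu}{1-\pi}$.
We use the elementary bounds
\begin{equation}\label{elem}
h(z)\le z\ln(e/z),\qquad z\ln(ea/z)\le wz+ae^{-w},\qquad D(\mu\|\pi)\ge\mu\ln(\mu/\pi)-\mu+\pi ,
\end{equation}
where $a>0$ and $w\in\mathbb R$ are arbitrary.

\section{Related work}

Dyer, Frieze and Greenhill~\cite{DFG} extended the second moment argument of Achlioptas and Naor~\cite{AN} to hypergraphs.
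Their lower bound on the colorability threshold was improved in~\cite{ACG}, following the work of Coja-Oghlan and Vilenchik~\cite{CV} on graphs.

Achlioptas and Coja-Oghlan~\cite{AC} proved that the colorings of a random graph shatter, and Molloy~\cite{Mol} found the density at which frozen vertices appear.
For $k\ge3$ this rigidity threshold was predicted in~\cite{GDSZ} and established by Ayre and Greenhill~\cite{AG}.
It lies at $d=(1/k+o_q(1))\ln q$.
Above it, the frozen vertices of a typical coloring keep their colors under any sequence of steps that each change at most $\gamma n$ vertices, for some $\gamma>0$.
This does not decide our question, because an $r$-move may change all the vertices of $r$ classes.
Extending~\cite{BCE}, Ayre and Greenhill also proved that the number of colorings is concentrated, and we rely on that result.

Below the rigidity threshold, Anastos and Frieze~\cite{AF}, building on~\cite{AFP}, showed that single-vertex changes connect all colorings when $c$ is large and $d\le(1/k-\eps)\ln q$.
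Hence $r_*=2$ there, and Corollary~\ref{cor} shows that $r_*$ leaps to more than $q^{1/k}$ across the threshold.
Moves on two colors have a long history in graph theory~\cite{LM} and in statistical physics~\cite{WSK}.
We know of no earlier work on $\Gamma_r(\cG)$ for $2<r<q$.

Several ingredients of the proof have precedents.
The core in Section~\ref{rigid} is adapted from~\cite{ACG,CV}, and bounding an overlap matrix row by row goes back to~\cite{AN}.
Induction on shared color classes appears in~\cite{AF}, and our recursion resembles the diameter argument of Kalai and Kleitman~\cite{KK}.
The change of measure in Section~\ref{last} is a form of quiet planting~\cite{KZ} in which the low-order correlations vanish, as in~\cite{FPV}.

\section{Outline}\label{outline}

\paragraph{Planted colorings.}
Let $\cG_\sigma$ be $\cG$ conditioned on $\sigma$ being a coloring, and let $\cG_{\sigma,\tau}$ be $\cG$ conditioned on both $\sigma$ and $\tau$ being colorings.
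If $\sigma$ is balanced, then any $r$ of its classes span about $d(r^{k-1}-1)$ edges per vertex in $\cG_\sigma$.
Thus $d$ does not change when we pass to a subset of the colors.
As the $r$-colorability threshold is close to $(r^{k-1}-1)\ln r$, this suggests that $r$ classes admit a substantially different coloring if and only if $r>e^d$.
To pass between $\cG$ and the planted models we use the following results.

\begin{fact}[{\cite[Lemma 3.2 and its proof]{ACG}, \cite[Theorem 1.3]{AG}}]\label{conc}
Let $b,k\ge3$ and $0<c<(b^{k-1}-1)\ln b$, and let $Z$ be the number of $b$-colorings of $\cG(n,k,\lfloor cn\rfloor)$.
Each map $[n]\to[b]$ is a coloring with probability $O((1-b^{1-k})^{cn})$, and $\E Z=\Theta(b^n(1-b^{1-k})^{cn})$.
For every $\omega=\omega(n)\to\infty$ we have $Z\ge\E Z/\omega$ w.h.p.
\end{fact}

\begin{lemma}\label{transfer}
Assume~\eqref{range}, and let $\cE_\sigma$ and $\cE_{\sigma,\tau}$ be properties of hypergraphs on $[n]$.
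\begin{enumerate}
\item[(i)] If $\cG_\sigma\in\cE_\sigma$ w.h.p.\ for all balanced $\sigma$, then $\cG\in\cE_\bs$ w.h.p.
\item[(ii)] If $\cG_{\sigma,\tau}\in\cE_{\sigma,\tau}$ w.h.p.\ for all balanced $\sigma,\tau$, then $\cG\in\cE_{\bs,\bt}$ w.h.p.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a map \emph{even} if all its classes have size within $n^{2/3}$ of $t$.
Only $o(q^n)$ maps are not even.
By Fact~\ref{conc}, the expected number of colorings $\sigma$ that are not even or have $\cG\notin\cE_\sigma$ is $o(\E Z)$.
By Markov's inequality and Fact~\ref{conc}, their number is $o(Z)$ w.h.p.
This proves~(i).

Part~(ii) follows in the same way once we know that the expected number of pairs of even colorings is $O((\E Z)^2)$.
Let $a_{ij}=|\sigma^{-1}(i)\cap\tau^{-1}(j)|/n$.
By inclusion--exclusion and convexity, both maps are colorings with probability $O((1-2q^{1-k}+\sum a_{ij}^k)^{cn})$.
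So the pairs with overlap $a$ contribute $O(e^{nF(a)})$, where
\[
F(a)=H(a)+c\ln\Big(1-2q^{1-k}+\sum_{i,j}a_{ij}^k\Big).
\]
Let $\bar a$ have all entries $q^{-2}$, so that $e^{nF(\bar a)}=\Theta((\E Z)^2)$.
By~\eqref{range} we have $c\le(q^{k-1}-1)\ln q-2$.
For such $c$, the point $\bar a$ is the unique maximizer of $F$ among non-negative matrices with all row and column sums $1/q$; see \cite[Lemma 2.2]{DFG}, and \cite[Section 3]{ACG} for the range of $c$.
By compactness, overlaps of even maps outside any fixed neighborhood of $\bar a$ contribute $o(e^{nF(\bar a)})$ in total.

On the hyperplane $\sum a_{ij}=1$ the gradient of $F$ vanishes at $\bar a$, and the Hessian is the identity times
$-q^2+ck(k-1)q^{4-2k}(1-q^{1-k})^{-2}<0$.
By Stirling's formula, a small neighborhood of $\bar a$ therefore contributes
$O(n^{(1-q^2)/2})\sum_a\exp(nF(\bar a)-\Omega(n)\|a-\bar a\|_2^2)=O(e^{nF(\bar a)})$.
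\end{proof}

\paragraph{Linking two colorings.}
Let $\cH(x)$ be the random hypergraph on $[n]$ that contains each $k$-set independently with probability $k!\,x\,t^{1-k}$.
A given set of $\beta t+o(n)$ vertices w.h.p.\ spans $x\beta^{k-1}+o(1)$ edges per vertex.

For maps $\sigma,\tau:[n]\to[q]$, let $G^{\sigma,\tau}$ be obtained from $G$ by deleting all edges that are monochromatic under $\sigma$ or under $\tau$.
Let $\cL_\ell(\sigma,\tau)$ be the set of $G$ such that $\sigma$ and $\tau$ have distance at most $\ell$ in $\Gamma_r(G^{\sigma,\tau})$.
This property is \emph{decreasing}, that is, preserved by deleting edges.
For given $q$ and $r$, let $\Link(b,x,\ell)$ be the following statement:
\begin{quote}
for all balanced $\sigma,\tau:[n]\to[q]$ that differ in at most $b$ colors, w.h.p.\ $\cH(x)\in\cL_\ell(\sigma,\tau)$.
\end{quote}
It remains true when $x$ is decreased.
In Section~\ref{link} we prove the next two propositions.

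\begin{proposition}\label{linkA}
If $q^{1/k}\le r<q$, then $\Link\big(q,\ \ln r-4.5/(r\ln r),\ 3(q-r)^3\big)$ holds.
\end{proposition}

\begin{proposition}\label{linkB}
Under the assumptions of Theorem~\ref{main}(iii), $\Link(q,\,d+q^{-3/2},\,q^5)$ holds.
\end{proposition}

The gain in Proposition~\ref{linkB} comes from the vertices that can be recolored on their own, which make up a fraction of roughly $qe^{-kd}$.
Moving them out of the classes that we wish to recolor makes these classes smaller and hence sparser.

\paragraph{Unique colorability.}
For the same reason, it is not enough for part~(ii) to rule out substantial moves from $\bs$ itself.
We need a structure that survives any number of moves.
Section~\ref{rigid} provides one.
Put $\kappa=q^{1+\eps/2}e^{-kd}$, and note that $\kappa\le q^{-2\eps}$ by~\eqref{range}.

\begin{proposition}\label{unique}
Assume~\eqref{range}, let $r$ be the largest integer allowed in Theorem~\ref{main}(ii), and let $\sigma$ be balanced.
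W.h.p.\ there is a set $K$ of at least $(1-\kappa)n$ vertices such that, for every set $S$ of $r$ colors, $\sigma$ is the only $r$-coloring of $\cG_\sigma[K\cap\sigma^{-1}(S)]$ up to renaming the colors.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\sigma,\tau$ be balanced and $x=d+q^{-3/2}$.
W.h.p.\ $\cH(x)$ has at least $(x(q^{k-1}-2)-o(1))n>m$ edges that are monochromatic under neither map.
So we can couple $\cG_{\sigma,\tau}\subseteq\cH(x)^{\sigma,\tau}$ w.h.p.
Part~(iii) now follows from Proposition~\ref{linkB} and Lemma~\ref{transfer}.
In part~(i) we have $\ln r-d\ge(r-e^d)/r\ge5/(r\ln r)$.
Hence $x\le\ln r-4.5/(r\ln r)$, and Proposition~\ref{linkA} applies in the same way.

In part~(ii) we may take $r$ as large as possible.
By Lemma~\ref{transfer}, w.h.p.\ $(\cG,\bs)$ has a set $K$ as in Proposition~\ref{unique}.
If a coloring induces the same partition of $K$ as $\bs$, then so does every coloring obtained from it by an $r$-move.
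Hence the whole component of $\bs$ induces this partition, and it has at most $q!\,q^{\kappa n}$ members.
By Fact~\ref{conc}, w.h.p.
\[
n^{-1}\ln Z\ge\ln q+c\ln(1-q^{1-k})-o(1)\ge\ln q-d-o(1).
\]
It remains to check that $\kappa\ln q<\ln q-d$.
If $d\le\ln q-1$ this follows from $\kappa\le q^{-2\eps}$.
Otherwise $\kappa\le e^kq^{-7/4}$, and it follows from~\eqref{range}.
\end{proof}

Corollary~\ref{cor} follows, since $r_*\le q$ and $q^{1+\eps}e^{-kd}=o_q(1)$.
For~(a), note that $e^{-d/2}+q^{1+\eps}e^{-(k-1)d}\le5/d$ in that range.
For~(b), note that part~(ii) may be applied with any smaller $\eps$.

The moves that we construct are existential, so the theorem yields no algorithm.
We also leave open the case $k=2$, and the exact value of $r_*$ outside the range of Corollary~\ref{cor}(a).

\section{Linking two colorings}\label{link}

Proposition~\ref{linkA} is immediate from the following two lemmas, with $b_0=r$.

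\begin{lemma}\label{reduce}
Let $q^{1/k}\le b_0<q$ and $0<x\le\ln b_0-2b_0^{-3/2}$.
Then $\Link(b_0+1,\,x+b_0^{-3/2},\,\ell)$ implies $\Link(q,\,x,\,(q-b_0)^3\ell)$.
\end{lemma}

\begin{lemma}\label{base}
If $q^{1/k}\le r<q$, then $\Link(r+1,\ \ln r-4/(r\ln r),\ 3)$ holds.
\end{lemma}

\subsection{The recursion: proof of Lemma~\ref{reduce}}

We will choose many auxiliary colorings, each depending on the hypergraph.
The next lemma lets us treat such a coloring as a fixed map, at the price of a slightly higher density.

\begin{lemma}\label{plant}
Let $b\ge3$, let $U\subseteq[n]$ have size $bt+o(n)$, and let $0<x<(1-b^{1-k})\min\{x',\ln b\}$.
For each $\rho:U\to[b]$ let $\cQ_\rho$ be a decreasing property of hypergraphs on $[n]$.
Suppose that $\cH(x')\in\cQ_\rho$ w.h.p.\ for all balanced $\rho$.
Then w.h.p.\ there is a $b$-coloring $\rho$ of $\cH(x)[U]$ such that $\cH(x)\in\cQ_\rho$.
\end{lemma}

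\begin{proof}
Fix $y$ with $x<y<(1-b^{1-k})\min\{x',\ln b\}$.
Obtain $\cH^+$ from $\cH(x)$ by replacing the edges inside $U$ with $m'=\lfloor yb^{k-1}|U|\rfloor$ uniformly random ones.
We can couple $\cH(x)\subseteq\cH^+$ w.h.p., so it suffices to find $\rho$ for $\cH^+$.

Condition on a balanced $\rho$ being a coloring of $\cH^+[U]$.
The $m'$ edges are then a uniform sample of the non-monochromatic $k$-subsets of $U$.
W.h.p.\ $\cH(x')$ contains $(x'(b^{k-1}-1)+o(1))|U|>m'$ of these sets.
So the conditioned hypergraph can w.h.p.\ be embedded in $\cH(x')$, and it has $\cQ_\rho$ w.h.p.
Fact~\ref{conc} applies to $\cH^+[U]$ because $yb^{k-1}<(b^{k-1}-1)\ln b$.
As in the proof of Lemma~\ref{transfer}(i), w.h.p.\ $\cH^+[U]$ has $b$-colorings, and almost all of them satisfy $\cH^+\in\cQ_\rho$.
\end{proof}

\begin{claim}\label{step}
Let $b_0+2\le b\le q$, $\Delta=\lceil(b-b_0)/3\rceil$ and $\theta=1+2b_0^{1-k}$.
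Suppose that $\theta^3x<(1-b_0^{1-k})\ln b_0$.
Then $\Link(b-\Delta,\theta^3x,\ell)$ implies $\Link(b,x,3\ell)$.
\end{claim}

\begin{proof}
Note that $b-2\Delta\ge\max\{b_0,\Delta\}$.
Let the balanced maps $\sigma,\tau$ differ only in colors from a set $S$ of size $b$, and let $U=\sigma^{-1}(S)=\tau^{-1}(S)$.
Partition $S$ into $C_1,C_2,C_3$ with $|C_1|=|C_2|=\Delta$, and put $A=\sigma^{-1}(C_1)$ and $B=\tau^{-1}(C_1)$.
Fix $U_0\subseteq U\setminus(A\cup B)$ of size $(b-2\Delta)t+o(n)$, and a set $C_0\supseteq C_2$ of $b-2\Delta$ colors.
Consider maps
\[
\rho_0:U_0\to C_0,\qquad \rho_1:U\setminus(A\cup J)\to C_3,\qquad\rho_2:U\setminus(B\cup J)\to C_3,\qquad\text{where }J=\rho_0^{-1}(C_2).
\]
Let $\sigma'$ agree with $\rho_0$ on $J$, with $\rho_1$ on its domain, and with $\sigma$ elsewhere.
Define $\tau'$ in the same way from $\rho_0,\rho_2,\tau$.

The pairs $(\sigma,\sigma')$ and $(\tau',\tau)$ do not differ in the colors of $C_1$, and $(\sigma',\tau')$ does not differ in those of $C_2$.
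So each pair differs in at most $b-\Delta$ colors.
If $\rho_0,\rho_1,\rho_2$ are balanced, then so are $\sigma',\tau'$, and by assumption $\cH(\theta^3x)$ w.h.p.\ has the decreasing property
\[
\cQ_{\rho_0\rho_1\rho_2}=\cL_\ell(\sigma,\sigma')\cap\cL_\ell(\sigma',\tau')\cap\cL_\ell(\tau',\tau).
\]
Let $\cQ_{\rho_0\rho_1}$ be the set of $G$ such that $G\in\cQ_{\rho_0\rho_1\rho_2}$ for some coloring $\rho_2$ of $G[U\setminus(B\cup J)]$.
This property is again decreasing.
Since $\theta(1-b_0^{1-k})>1$, Lemma~\ref{plant} shows that $\cH(\theta^2x)$ has it w.h.p., for all balanced $\rho_0,\rho_1$.
Apply the lemma twice more, first to $\rho_1$ and then to $\rho_0$.
We find that w.h.p.\ $G=\cH(x)$ lies in $\cQ_{\rho_0\rho_1\rho_2}$ for some $\rho_0,\rho_1,\rho_2$ that color their domains properly.

Then $\sigma'$ and $\tau'$ are colorings of $G^{\sigma,\tau}$.
So $G^{\sigma,\tau}$ is contained in each of $G^{\sigma,\sigma'}$, $G^{\sigma',\tau'}$ and $G^{\tau',\tau}$, and the three paths can be concatenated in $\Gamma_r(G^{\sigma,\tau})$.
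\end{proof}

\begin{proof}[Proof of Lemma~\ref{reduce}]
Claim~\ref{step} replaces $b-b_0$ by $\lfloor2(b-b_0)/3\rfloor$.
Starting from $b=q$, we reach $b=b_0+1$ after $j\le\log_{3/2}(q-b_0)$ steps, and $3^j\le(q-b_0)^3$.
Since $k\ge3$, all the densities that occur are at most
\[
\theta^{3j}x=x+O_q(b_0^{-2}\ln^2q)\le x+b_0^{-3/2}<(1-b_0^{1-k})\ln b_0.\qedhere
\]
\end{proof}

\subsection{The last color: proof of Lemma~\ref{base}}\label{last}

Let $x=\ln r-4/(r\ln r)$, $\cH=\cH(x)$ and $p=k!\,x\,t^{1-k}$.
We may assume that $\sigma,\tau$ differ only in the colors $1,\dots,r+1$.
Let $U$ be the set of vertices with these colors, $A=\sigma^{-1}(1)$ and $B=\tau^{-1}(1)$.
Fix $U_0\subseteq U\setminus(A\cup B)$ of size $N=(r-1)t+o(n)$.
It suffices to show that w.h.p.
\begin{equation}\label{goal}
\text{some independent $J\subseteq U_0$ leaves both $U\setminus(A\cup J)$ and $U\setminus(B\cup J)$ $(r-1)$-colorable.}
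\end{equation}
Indeed, give $J$ color $2$ and define $\sigma',\tau'$ as in Claim~\ref{step}.
Then $\sigma,\sigma',\tau',\tau$ is a path of three $r$-moves.

The density is too high to color a given set of $(r-1)t$ vertices with $r-1$ colors.
We therefore make $J$ larger than a typical class.
Put
\[
y=\frac{1-3/\ln r}{(k-1)\ln r},\qquad s=\lceil(1+y)t\rceil,\qquad\pi=s/N.
\]
For an $s$-set $J\subseteq U_0$, let $g_J(v)=1$ for $v\in J$ and $g_J(v)=-\pi/(1-\pi)$ for $v\in U_0\setminus J$.
Define $\cH_J$ like $\cH$, except that a $k$-set $f\subseteq U_0$ is present with probability $p\big(1-\prod_{v\in f}g_J(v)\big)$.

\begin{claim}\label{witness}
For every $J$, the hypergraph $\cH_J$ satisfies~\eqref{goal} w.h.p.
\end{claim}

\begin{proof}
The set $J$ is independent in $\cH_J$.
Each $k$-set disjoint from $J$ is present with probability at most $p(1+O_q(r^{-3}))$.
Both sets to be colored have $(r-1-y)t+o(n)$ vertices.
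So w.h.p.\ their number of edges per vertex, divided by $(r-1)^{k-1}$, is at most
\[
x\big(1+O_q(r^{-3})\big)\Big(1-\frac y{r-1}\Big)^{k-1}=\ln r-\frac1r-\frac1{r\ln r}+O_q\Big(\frac{\ln r}{r^2}\Big).
\]
This is less than $(1-(r-1)^{1-k})\ln(r-1)=\ln r-1/r+O_q(r^{-2}\ln r)$.
The claim follows from Fact~\ref{conc} by monotone coupling.
\end{proof}

\begin{claim}\label{quiet}
If $J$ is uniformly random, then $\cH_J$ and $\cH$ have total variation distance $o(1)$.
\end{claim}

\begin{proof}
Let $R$ be the density of the mixture with respect to the law of $\cH$.
Since $\E R=1$, it suffices to prove that $\E R^2\le1+o(1)$.
Let $J,J'$ be independent uniformly random $s$-sets, and put $z_v=g_J(v)g_{J'}(v)\in[-1,1]$ and $\mu=|J\cap J'|/s$.
By the independence of the edges,
\[
\E R^2=\E_{J,J'}\prod_{f}\Big(1+\frac p{1-p}\prod_{v\in f}z_v\Big)\le\E_{J,J'}\exp\Big(\frac p{1-p}\sum_f\prod_{v\in f}z_v\Big),
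\]
where $f$ ranges over the $k$-subsets of $U_0$.
We have $\sum_vz_v=s(\mu-\pi)/(1-\pi)^2$ and
\[
k!\sum_f\prod_{v\in f}z_v=\Big(\sum_vz_v\Big)^k-\binom k2\Big(\sum_vz_v^2\Big)\Big(\sum_vz_v\Big)^{k-2}+O(N^{k-2}).
\]
As $k\ge3$, it follows that
\begin{equation}\label{R2}
\E R^2\le\E\exp\big(X+O(|\mu-\pi|+1/n)\big),\qquad X=s\Lambda|\mu-\pi|^3,\qquad\Lambda=\frac{x(s/t)^{k-1}}{(1-\pi)^{2k}}.
\end{equation}
Let $\lambda=\ln(e/\pi)$.
Using $(1+y)^{k-1}\le1+(k-1)y+(k-1)^2y^2$ and $\ln(1+y)\le1/(2\ln r)$, we get
\[
\Lambda\le\ln r+1-\frac2{\ln r}+O_q\Big(\frac{\ln r}r\Big),\qquad\lambda\ge\ln r+1-\frac1{2\ln r}-O_q\Big(\frac1r\Big).
\]
Hence $\Lambda\le\lambda-1/\ln r$.
We split the expectation in~\eqref{R2} into two parts.

\emph{Case 1: $\mu\le1/2$.}
Here $X\le sD(\mu\|\pi)/2$.
For $\mu\le\pi^{1/4}$ this follows from $\Lambda|\mu-\pi|\le1$ and Pinsker's inequality $D(\mu\|\pi)\ge2(\mu-\pi)^2$.
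For $\pi^{1/4}\le\mu\le1/2$ it follows from $\Lambda\mu^3\le\lambda\mu/4$ and $D(\mu\|\pi)\ge\mu(\frac34\ln(1/\pi)-1)$.
Hoeffding's bound for sampling without replacement~\cite{Hoe} gives $\mathbf P[sD(\mu\|\pi)>w]\le2e^{-w}$ for all $w>0$.
So $e^X\mathbf 1\{\mu\le1/2\}$ is uniformly integrable.
Since $\mu$ has mean $\pi$ and variance $O(1/n)$, both $X$ and the bounded error term in~\eqref{R2} tend to $0$ in probability.
This case therefore contributes $1+o(1)$.

\emph{Case 2: $\mu>1/2$.}
Let $\nu=\pi(1-\mu)/(1-\pi)$.
A given value of $\mu$ has probability
\[
\frac{\mathbf P[\mathrm{Bin}(s,\pi)=\mu s]\ \mathbf P[\mathrm{Bin}(N-s,\pi)=(1-\mu)s]}{\mathbf P[\mathrm{Bin}(N,\pi)=s]}\le(N+1)e^{-s\Psi},
\]
where, by~\eqref{elem},
\[
\Psi=D(\mu\|\pi)+\frac{1-\pi}\pi D(\nu\|\pi)\ge\big(\mu\ln(1/\pi)-h(\mu)\big)+\big((1-\mu)\ln(1-\mu)+\mu-\pi\big)\ge\lambda\mu-2h(\mu)-\pi.
\]
Now $\mu-\mu^3\ge\frac34(1-\mu)$, and $h(\mu)\le\frac38\lambda(1-\mu)+e^{-3\lambda/8}$ by~\eqref{elem}.
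Thus
\[
\Psi-\frac Xs\ge\lambda(\mu-\mu^3)+\frac{\mu^3}{\ln r}-2h(\mu)-\pi\ge\frac1{8\ln r}-2e^{-3\lambda/8}-\pi\ge\frac1{9\ln r}.
\]
So this case contributes $\exp(-\Omega(n))$.
\end{proof}

Claims~\ref{witness} and~\ref{quiet} show that $\cH$ satisfies~\eqref{goal} w.h.p., which proves Lemma~\ref{base}.

\subsection{Free vertices: proof of Proposition~\ref{linkB}}

Let $\psi=qe^{-kd}$, $\phi=4\psi/d$ and $b=\lceil e^d\rceil+2$.
We may assume that $r=\lceil(1-\psi)e^d\rceil$.
The assumptions on $d$ give $b\le\sqrt q$, $\psi=o_q(1)$ and $1/r=o_q(\psi)$.
By Lemma~\ref{reduce} with $b_0=b-1$, it suffices to prove $\Link(b,x,q^2)$ for $x=d+1/b$.

Let the balanced maps $\sigma,\tau$ differ only in colors from a set $S$ of size $b$.
Let $U=\sigma^{-1}(S)$, and let $V_j$, $j\notin S$, be the common classes.
We move some vertices of $U$ into sets $X_j$, $j\notin S$, which are initially empty.
Treat the cells $\sigma^{-1}(i)\cap\tau^{-1}(i')$, $i,i'\in S$, one after another.
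In a cell $P$, go through the vertices until $\lfloor\phi|P|\rfloor$ of them have been moved or none is left.
Move the current vertex $v$ into $X_j$ for the first $j$, if any, such that $|X_j|<t/d$ and $\cH(x)$ has no edge made up of $v$ and $k-1$ vertices of $V_j\cup X_j$.

No $k$-set is examined twice, and at least $q-b-bd-1\ge q/2$ colors $j\notin S$ always have $|X_j|<t/d$.
Each test succeeds with conditional probability at least
\[
\exp\big(-kx(1+1/d)^{k-1}-o(1)\big)=\exp(-kd-O_q(1)).
\]
So, whatever the history, $v$ is moved with probability $\Omega_q(\psi)\ge2\phi$.
Hence w.h.p.\ every cell $P$ loses $\phi|P|+o(n)$ vertices.

Each set $V_j\cup X_j$ is independent in $\cH(x)^{\sigma,\tau}$.
Starting from $\sigma$, we can therefore give color $j$ to $X_j\cap\sigma^{-1}(i)$ for all $i\in S$ and $j\notin S$, using at most $bq$ moves on two colors.
The same is true of $\tau$.

It remains to link the restrictions of $\sigma$ and $\tau$ to $U'=U\setminus\bigcup_jX_j$, using the colors of $S$.
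Their classes have size $(1-\phi)t+o(n)$, and no $k$-subset of $U'$ has been examined.
So, with $(|U'|,b)$ in place of $(n,q)$, the restrictions are balanced and $\cH(x)[U']$ is distributed as $\cH(x')$, where
\[
x'=x(1-\phi)^{k-1}+o(1)\le d-3\psi\le\ln r-\psi\le\ln r-\frac{4.5}{r\ln r}.
\]
As $b^{1/k}\le r<b$, Proposition~\ref{linkA} w.h.p.\ provides a path of length at most $3b^3$.
The total length is at most $2bq+3b^3\le q^2$.\qed

\section{Unique colorability}\label{rigid}

In this section we prove Proposition~\ref{unique}.
Let $V_i=\sigma^{-1}(i)$.
We work in the model that contains each non-monochromatic $k$-set independently with probability $p\sim k!\,d\,t^{1-k}$, chosen so that the expected number of edges is $m$.
Conditioning on exactly $m$ edges gives $\cG_\sigma$ and multiplies probabilities by $O(\sqrt n)$.
So it suffices to obtain failure probability $O(1/n)$.

Choose $0<\gamma<1/4$ with $3\gamma\ln(ek/(3\gamma))<\eps/4$, and put
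\[
L=\lceil\gamma\ln q\rceil,\qquad M=8(k+3),\qquad C=ek^2M/\gamma,\qquad\eta=e^{-4/\gamma}/C,\qquad\delta=d-\ln r.
\]
The constants $M,C,\eta$ do not depend on $q$.
By the choice of $r$,
\begin{equation}\label{delta}
e^{-3d/2}+q^{\eps/2}\kappa\le1-re^{-d}\le\delta\le1.
\end{equation}

\subsection{The core}

For $v\notin V_j$, a \emph{$(v,j)$-edge} is an edge made up of $v$ and $k-1$ vertices of $V_j$.
Since $k\ge3$, an edge plays this role for at most one pair $(v,j)$.
For $R\subseteq V_j$, let $N_j(R)$ be the set of $v\notin V_j$ such that at least $L$ of the $(v,j)$-edges meet $R$.

\begin{lemma}\label{expand}
With probability $1-O(1/n)$ we have $|N_j(R)|\le|R|/M$ for all $j$ and all $R\subseteq V_j$ with $|R|\le\eta|V_j|$.
\end{lemma}

\begin{proof}
If $R$ violates the bound, put $a=\lfloor|R|/M\rfloor+1\le\eta t$.
After enlarging $R$, we obtain a set $R\subseteq V_j$ of size $Ma$ and a set $A\subseteq N_j(R)$ of size $a$.
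For fixed $A,R$, the number of $(v,j)$-edges with $v\in A$ that meet $R$ is binomial with mean at most $k^2dMa^2/t$.
It reaches $La$ with probability at most $w^{La}$, where $w=Ca/t\le e^{-4/\gamma}$.
There are at most $(q(et/a)^{M+1})^a$ choices of $A$ and $R$.
As $w^{L/2}\le q^{-2}$ and $L$ is large, we have $q(eC/w)^{M+1}w^L\le w$.
The union bound therefore gives $q\sum_{1\le a\le\eta t}(Ca/t)^a=O(1/n)$.
\end{proof}

\begin{lemma}\label{core}
With probability $1-O(1/n)$ there is a set $K$ such that $|V_i\setminus K|\le\kappa|V_i|$ for all $i$, and such that $K$ contains at least $L$ of the $(v,j)$-edges for every $v\in K$ and $j\ne\sigma(v)$.
\end{lemma}

\begin{proof}
Let $W$ be the set of $v$ that have fewer than $3L$ $(v,j)$-edges for some $j\ne\sigma(v)$.
These edge counts are independent binomial variables with mean $kd+o(1)$.
By the Chernoff bound and the choice of $\gamma$,
\[
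\mathbf P[v\in W]\le(1+o(1))\,qe^{-kd}\big(ekd/(3L)\big)^{3L}\le\kappa/4.
\]
So with probability $1-\exp(-\Omega(n))$ we have $|W\cap V_j|\le\kappa t/2$ for all $j$.

Let $Y=\bigcup_jN_j(W\cap V_j)$.
The set $W\cap V_j$ is determined by edges with exactly one vertex in $V_j$, so it is independent of all $(v,j)$-edges.
Given this set, of size at most $\kappa t/2$, the numbers of $(v,j)$-edges that meet it are independent binomial variables with mean at most $k^2d\kappa\le q^{-\eps}$.
Each reaches $L$ with probability at most $q^{-\eps L}$.
Thus $|Y|\le2q^{1-\eps L}n\le\kappa t/5$ with probability $1-\exp(-\Omega(n))$.

Start with $X=Y$, and repeatedly add to $X$ one vertex of $\bigcup_jN_j(X\cap V_j)\setminus X$, for as long as there is one.
While $|X|\le\eta t/2$, Lemma~\ref{expand} gives $|X|\le|Y|+|X|/M$, and so $|X|\le2|Y|$.
Since $2|Y|+1\le\eta t/2$, the process ends with $|X|\le2|Y|$.

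The set $K=[n]\setminus(W\cup X)$ is thus large enough.
For $v\in K$ and $j\ne\sigma(v)$ there are at least $3L$ $(v,j)$-edges.
Fewer than $L$ of them meet $W$, and fewer than $L$ meet $X$.
\end{proof}

\subsection{Stable colors}

Assume the conclusions of Lemmas~\ref{expand} and~\ref{core}.
Let $|S|=r$, and let $(T_j)_{j\in S}$ be a partition of $K\cap\sigma^{-1}(S)$ into independent sets, some of which may be empty.
Call $i\in S$ \emph{stable} if $|V_i\setminus T_j|\le\eta|V_i|$ for some $j$.

In that case put $R_i=(K\cap V_i)\setminus T_j$.
Every $v\in T_j\setminus V_i$ has $L$ $(v,i)$-edges inside $K$, and all of them meet $R_i$ because $T_j$ is independent.
Hence $|T_j\setminus V_i|\le|R_i|/M$.
In particular, different stable colors have different sets $T_j$.
After renaming, we may assume that
\begin{equation}\label{flow}
|T_i\setminus V_i|\le|R_i|/M\qquad\text{for all stable }i.
\end{equation}

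Let $I\subseteq S$ be the set of unstable colors, and let $u=|I|$.
Count the vertices that lie in $V_i\cap T_j$ for some $i\ne j$ as follows.
Let $m_1$ be their number with $i\in I$ and $j\notin I$, let $m_2$ be their number with $i\notin I$ and $j\in I$, and let $m_3$ be their number with $i,j\notin I$.
Summing~\eqref{flow} gives $M(m_1+m_3)\le m_2+m_3$.

If $I=\emptyset$, this forces $m_3=0$, so the partition is the one induced by $\sigma$.
Otherwise it gives $m_1\le m_2/M$.
For $i\in S$ and $j\in I$ put
\[
x_{ij}=\frac{|V_i\cap T_j|}{|V_i|},\qquad z_i=1-\sum_{j\in I}x_{ij},\qquad z=\sum_{i\in I}z_i,\qquad y=\sum_{i\in S\setminus I}\,\sum_{j\in I}x_{ij}.
\]
Then
\begin{equation}\label{profile}
x_{ij}\le1-\eta\ \text{ for }i\in I,\qquad x_{ij}\le\eta\ \text{ for }i\in S\setminus I,\qquad z\le\kappa u+y/M+o(1).
\end{equation}
So Proposition~\ref{unique} follows from the next lemma.

\begin{lemma}\label{unstable}
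With probability $1-\exp(-\Omega(n))$ there are no $\emptyset\ne I\subseteq S$ with $|S|=r$ and disjoint independent sets $T_j\subseteq\sigma^{-1}(S)$, $j\in I$, that satisfy~\eqref{profile}.
\end{lemma}

\subsection{The first moment: proof of Lemma~\ref{unstable}}

We first bound the contribution of a single unstable row $x_i=(x_{ij})_{j\in I}$.

\begin{claim}\label{row}
For $i\in I$ we have $H(x_i,z_i)-d\big(1-\sum_jx_{ij}^k\big)\le-\eta\delta/2+2r^{-7/4}+3dz_i$.
\end{claim}

\begin{proof}
Let $\mu=\max_jx_{ij}/(1-z_i)$, with $\mu=1$ if $z_i=1$.
Then $\sum_jx_{ij}^k\le\mu^2$ and $H(x_i,z_i)\le h(z_i)+h(\mu)+(1-\mu)\ln(r-1)$.
By~\eqref{elem}, $h(z_i)\le2dz_i+r^{-2}$.
So it suffices to show that
\[
g(\mu):=h(\mu)+(1-\mu)\ln(r-1)-d(1-\mu^2)\le-\eta\delta/2+r^{-7/4}+dz_i.
\]
If $z_i>\eta/2$, this holds because $g(\mu)\le\ln2$ and $d$ is large.

Otherwise $\mu\le1-\eta/2$, and
\[
g(\mu)=\mu^2\ln r-D(\mu\|1/r)-\delta(1-\mu^2)\le\mu^2\ln r-D(\mu\|1/r)-\eta\delta/2.
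\]
For $\mu\le e^2/r$ we have $\mu^2\ln r\le r^{-7/4}$.
For $e^2/r\le\mu\le1-\eta/2$ we have $D(\mu\|1/r)\ge\mu\ln(\mu r/e)\ge\mu^2\ln r$.
The last step holds because $\ln(\mu r/e)-\mu\ln r$ is concave in $\mu$ and positive at both ends of the interval.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{unstable}]
There are only polynomially many choices of $S$, $I$ and $(x_{ij})$, so fix one.
The parts of the $T_j$ in the classes $V_i$, $i\in I$, can be chosen in $\exp(t\sum_{i\in I}H(x_i,z_i)+o(n))$ ways.
The remaining $yt+o(n)$ vertices can be chosen and distributed in at most $\exp(ty\ln(eru/y)+o(n))$ ways.
Put $\beta_j=\sum_{i\in S}x_{ij}$.
All the sets are independent with probability $\exp\big(-dt(\sum_j\beta_j^k-\sum_{i,j}x_{ij}^k)+o(n)\big)$.

Since $\beta^k\ge1+k(\beta-1)$ and $\sum_j\beta_j=u+y-z$, we have $\sum_j\beta_j^k\ge u+k(y-z)$.
The rows outside $I$ contribute at most $\eta^2y\le y/8$ to $\sum_{i,j}x_{ij}^k$.
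By Claim~\ref{row}, the expected number of families is thus at most $\exp(t\Phi+o(n))$, where
\[
\Phi=u\big(-\eta\delta/2+2r^{-7/4}\big)+(k+3)dz+y\ln(eru/y)-(k-1/8)dy.
\]
By~\eqref{elem} and $d\ge\ln r$,
\[
y\ln(eru/y)\le(k-1/4)dy+rue^{-(k-1/4)d}\le(k-1/4)dy+ur^{-7/4}.
\]
By~\eqref{profile} and the choice of $M$, we have $(k+3)dz\le(k+3)d\kappa u+dy/8+o(1)$.
The terms in $y$ cancel, and~\eqref{delta} yields
\[
\Phi\le u\big(-\eta\delta/2+3r^{-7/4}+(k+3)d\kappa\big)+o(1)\le-\eta\delta/4.
\]
Markov's inequality completes the proof.
\end{proof}

\end{document}
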